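# A Short Construction of the Quantile General Index by Maximizing a Product

Claude

*Autonomous unpublished manuscript*

**Abstract:** For an integrable random vector with a density, Sei proved that a check loss with a logarithmic barrier has a minimizer, that the minimizing weight is unique, and that every minimizer gives a quantile general index. We give a short, self-contained proof under the same assumptions. We maximize the product of the mean differences between a selected group and the rest, and take the reciprocals of these differences as the weights. One chain of inequalities then gives existence and uniqueness, and its equality case gives the defining equations of the index. No continuity, convexity, coercivity or differentiability of the objective function has to be established. The argument also covers finite samples that are not contained in a hyperplane.

**Keywords:** check loss function; general index; Nash product; risk budgeting

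## 1. Introduction

Suppose that each member of a population has $d$ scores and that a fraction $\alpha$ of the population is to be selected. A selection based on the total score can produce a group that is worse than the rest in some variable. For example, the ten leading countries in the 2022 ranking on the Sustainable Development Goals have lower averages than the other countries on two of the 17 goals ([1], Table 1). The quantile general index of Sei [1] is a positively weighted score that prevents this reversal. His main theorem constructs it, for any integrable distribution with a density, by minimizing a function $F$ of the weight and the threshold.

The proof in [1] has three separate parts. For existence, the expected loss is shown to be continuous, bounded away from zero on a sphere, and of at least linear growth, so that the sublevel sets of $F$ are compact. Uniqueness of the weight comes from strict convexity. The equations of the index are obtained by differentiating under the expectation.

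Here, we find the weight first. We maximize the polynomial $z_1\cdots z_d$ over the nonnegative part of the closure of the set of attainable mean differences, which is bounded from the outset. The reciprocals of the maximizing coordinates are the weights. All three conclusions then come from the single chain of inequalities (8) below.

The closest related results concern risk budgeting in finance, where a logarithmic barrier is combined with a risk measure such as the expected shortfall (e.g., [2,3]). The general existence theorem of Cetingoz, Fermanian and Guéant ([2], Theorem 1) is also proved by confining the minimization to a compact set, using strict convexity, and differentiating. In a quadratic setting, Navon et al. [4] derived a weight equation from the maximization of a product. Zhao [5] identified that problem with risk budgeting and proved existence through compact sublevel sets.

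Our ingredients are classical. Maximizing a product over a convex set and reading off the supporting hyperplane is Nash's argument for the bargaining problem [6]. The identity (5) is the computation behind the Neyman–Pearson lemma [7]; together with (6), it is a form of the Rockafellar–Uryasev formula [8] and its dual. The set $K$ below is a shifted and rescaled zonoid trimmed region of Koshevoy and Mosler [9] (see also [10]). Our contribution is to combine these ideas into a proof of Sei's theorem. No result of the cited papers is assumed.

Section 2 states the theorem and contains its entire proof. Section 3 treats finite samples, and Section 4 compares the proof with the earlier ones.

## 2. Construction for Continuous Distributions

Let $\boldsymbol x=(x_1,\dots,x_d)^\top$ be a random vector, let $0<\alpha<1$, and write $\mathbb R_+=(0,\infty)$. For a weight $\boldsymbol w\in\mathbb R^d$ and a threshold $c\in\mathbb R$, we put $g=\boldsymbol w^\top\boldsymbol x-c$.

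**Definition 1** ([1])**.** *The score $g$ is a quantile general index if $\boldsymbol w\in\mathbb R_+^d$,*

$$\mathrm P(g>0)=\alpha, \tag{1}$$

*and*

$$\mathrm E[w_ix_i\mid g>0]-\mathrm E[w_ix_i\mid g<0]=1,\qquad i=1,\dots,d. \tag{2}$$

The check loss and its slope are

$$\ell(u)=\max\left\{\frac u\alpha,\,-\frac u{1-\alpha}\right\},\qquad \ell'(u)=\frac1\alpha\,\mathbb I_{\{u>0\}}-\frac1{1-\alpha}\,\mathbb I_{\{u<0\}},$$

where $\ell'(0)=0$ is a convention. The objective function is

$$F(\boldsymbol w,c)=-\sum_{i=1}^d\log w_i+\mathrm E[\ell(g)],\qquad(\boldsymbol w,c)\in\mathbb R_+^d\times\mathbb R. \tag{3}$$

**Theorem 1** (Sei [1], Theorem 1)**.** *Suppose that $\boldsymbol x$ has a density on $\mathbb R^d$, that $\mathrm E|x_i|<\infty$ for all $i$, and that $0<\alpha<1$. Then $F$ attains its minimum. All minimizers have the same weight, although their thresholds can differ, and every minimizer satisfies (1) and (2).*

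**Proof.** If $\boldsymbol w\ne\boldsymbol 0$, then $g\neq0$ almost surely, so $\mathrm E[\ell'(g)]=(\mathrm P(g>0)-\alpha)/(\alpha(1-\alpha))$. When this vanishes, $\mathrm E[\ell'(g)x_i]$ is the difference of the two conditional means of $x_i$. Thus, (1) and (2) can be written as

$$\mathrm E[\ell'(g)]=0,\qquad w_i\,\mathrm E[\ell'(g)x_i]=1\quad(i=1,\dots,d). \tag{4}$$

Let $\mathcal S$ be the set of random variables $s=s(\boldsymbol x)$ with mean zero and values in $I=[-1/(1-\alpha),\,1/\alpha]$. The set

$$K=\{\mathrm E[s\boldsymbol x]\mid s\in\mathcal S\}\subset\mathbb R^d$$

is convex and bounded. Checking the two signs of $u$ shows that $\ell(u)-au=|u|\,|\ell'(u)-a|$ for $a\in I$. Hence, for all $\boldsymbol w$, $c$ and $s\in\mathcal S$,

$$\mathrm E[\ell(g)]-\boldsymbol w^\top\mathrm E[s\boldsymbol x]=\mathrm E\big[\,|g|\,|\ell'(g)-s|\,\big]\ge0. \tag{5}$$

For $\boldsymbol w\neq\boldsymbol 0$, let $c(\boldsymbol w)$ be any threshold satisfying (1). One exists because $\boldsymbol w^\top\boldsymbol x$ has a continuous distribution. With this threshold, we may take $s=\ell'(g)$ in (5), so

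$$0<\mathrm E\big[\ell(\boldsymbol w^\top\boldsymbol x-c(\boldsymbol w))\big]=\boldsymbol w^\top\boldsymbol z\quad\text{for some }\boldsymbol z\in K. \tag{6}$$

*Step 1: the weight.* By (6), no nonzero vector is orthogonal to $K$, so $K$ spans $\mathbb R^d$. In particular, $(1,\dots,1)^\top=\mathrm E[s\boldsymbol x]$ for a linear combination $s$ of members of $\mathcal S$. Since $\varepsilon s\in\mathcal S$ for small $\varepsilon>0$, the set $K$ contains a vector with positive coordinates.

Let $\boldsymbol v$ maximize $z_1\cdots z_d$ over the compact set $\overline K\cap[0,\infty)^d$. Then every $v_i$ is positive, and we put $w_i^*=1/v_i$. For $\boldsymbol z\in K$, the point $\boldsymbol v+\tau(\boldsymbol z-\boldsymbol v)$ stays in this compact set for small $\tau\ge0$. The logarithmic derivative of its product at $\tau=0$, namely $\sum_i(z_i-v_i)/v_i$, is therefore nonpositive. That is,

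$$\boldsymbol w^{*\top}\boldsymbol z\le d\qquad\text{for all }\boldsymbol z\in K. \tag{7}$$

*Step 2: existence and uniqueness.* For every $(\boldsymbol w,c)\in\mathbb R_+^d\times\mathbb R$,

$$F(\boldsymbol w,c)\ \ge\ \sum_{i=1}^d(w_iv_i-\log w_i)\ \ge\ d+\sum_{i=1}^d\log v_i\ \ge\ F(\boldsymbol w^*,c(\boldsymbol w^*)). \tag{8}$$

The first inequality follows from (5), since $\boldsymbol v\in\overline K$. The second is $r\ge1+\log r$ with $r=w_iv_i$, and it is strict unless $\boldsymbol w=\boldsymbol w^*$. The third follows from (6) and (7). Thus, $(\boldsymbol w^*,c(\boldsymbol w^*))$ is a minimizer. At any minimizer $(\boldsymbol w,c)$, equality holds throughout (8), so $\boldsymbol w=\boldsymbol w^*$ and $\mathrm E[\ell(g)]=\boldsymbol w^\top\boldsymbol v$.

*Step 3: the equations.* Fix a minimizer, and choose $s_k\in\mathcal S$ with $\mathrm E[s_k\boldsymbol x]\to\boldsymbol v$. By the last equality and (5), $\mathrm E[\,|g|\,|\ell'(g)-s_k|\,]\to0$. Since $g\ne0$ almost surely, a subsequence of $s_k$ converges to $\ell'(g)$ almost surely. The $s_k$ are uniformly bounded and $\boldsymbol x$ is integrable, so dominated convergence gives $\mathrm E[\ell'(g)]=0$ and $\mathrm E[\ell'(g)\boldsymbol x]=\boldsymbol v$. This is (4). $\square$

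The next example confirms that the threshold need not be unique.

**Example 1.** *Let $\boldsymbol x$ be uniform on $[2,3]^d$ with probability $\alpha$ and uniform on $[0,1]^d$ otherwise. Every number between $\sum_iw_i^*$ and $2\sum_iw_i^*$ can serve as $c(\boldsymbol w^*)$, and so gives a minimizer by (8). Equation (2) yields $w_i^*=1/2$. Hence, all thresholds in $[d/2,d]$ are optimal.*

**Remark 1.** *The members of $\mathcal S$ are exactly the variables $s=J/\alpha-(1-J)/(1-\alpha)$, where $J=J(\boldsymbol x)\in[0,1]$ is a selection probability with mean $\alpha$. The vector $\mathrm E[s\boldsymbol x]$ is the mean of the selected group minus the mean of the rest. Under the assumptions of Theorem 1, the index constructed above therefore maximizes the product of the $d$ mean differences among all such selections without a reversal.*

## 3. Construction for Finite Samples

Let $\boldsymbol x_{(t)}=(x_{t1},\dots,x_{td})^\top$, $t=1,\dots,n$, be a sample. We write $g_t=\boldsymbol w^\top\boldsymbol x_{(t)}-c$ and read the expectation in (3) as the average over $t$. The function $F$ is now nondifferentiable, but our argument did not differentiate it.

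**Theorem 2.** *Let $0<\alpha<1$, and suppose that the sample is not contained in a hyperplane. Then $F$ attains its minimum, and all minimizers have the same weight $\boldsymbol w^*$. There are $J_1,\dots,J_n\in[0,1]$ such that*

$$\frac1n\sum_{t=1}^nJ_t=\alpha,\qquad \frac{w_i^*}{n}\sum_{t=1}^n\left(\frac{J_t}\alpha-\frac{1-J_t}{1-\alpha}\right)x_{ti}=1\quad(i=1,\dots,d), \tag{9}$$

*and, at every minimizer, $J_t=1$ if $g_t>0$ and $J_t=0$ if $g_t<0$. If $n\alpha$ is not an integer, the threshold is unique as well.*

Appendix A gives the small changes needed in the proof. The assertions on existence and uniqueness are Theorem 3 of [1]. In that paper, the equations (9) are derived for a smoothed loss; here, they are obtained for the check loss itself.

**Example 2.** *Take $\alpha=1/2$ and the four points $(2,2)$, $(2,1)$, $(0,2)$, $(0,0)$. The minimizer found in Example 2 of [1] is $\boldsymbol w=(2/3,4/3)^\top$, $c=8/3$, with scores $(4/3,0,0,-8/3)$. The probabilities $(1,3/4,1/4,0)$ give the mean differences $(3/2,3/4)$, so (9) holds exactly. The smoothed computation in Example 4 of [1] gives the approximation $(1,0.749,0.250,0)$.*

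## 4. Discussion

The proofs in [1,2] minimize over a domain that is neither closed nor bounded, and most of their work goes into showing that the minimum is attained. Uniqueness and stationarity then need arguments of their own. Working with mean differences removes the growth estimate and the study of sublevel sets: $K$ is bounded simply because $\boldsymbol x$ is integrable, and the threshold drops out because $\mathrm E[s]=0$.

The only function that we maximize by compactness, or differentiate, is the product $z_1\cdots z_d$. Beyond this, existence and uniqueness use the identity (5), a quantile, a spanning argument, and the inequality $r\ge1+\log r$. Limits and expectations are interchanged once, in Step 3. No duality theorem, separation theorem or weak compactness is used.

The method relies on the piecewise linear form of the check loss. It proves Theorems 1 and 3 of [1] under their original assumptions. We have not treated the smoothed loss of Theorem 4 of that paper or the general convex losses of its appendix.

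## Appendix A. Proof of Theorem 2

Let $\mathrm P$ be the uniform distribution on $\{1,\dots,n\}$, let $\mathcal S=\{s\in I^n\mid\sum_ts_t=0\}$, and define $K$ as before. The identity (5) is unchanged.

To obtain (6) for $\boldsymbol w\ne\boldsymbol 0$, choose a sample quantile $c(\boldsymbol w)$ with $\mathrm P(g>0)\le\alpha\le\mathrm P(g\ge0)$. Put $s_t=\ell'(g_t)$ if $g_t\ne0$ and $s_t=a$ if $g_t=0$. As $a$ runs through $I$, the mean of $s$ moves continuously from

$$\frac{\mathrm P(g>0)-\alpha}{\alpha(1-\alpha)}\le0\qquad\text{to}\qquad\frac{\mathrm P(g\ge0)-\alpha}{\alpha(1-\alpha)}\ge0.$$

Some $a$ therefore gives $s\in\mathcal S$, and for this $s$ the right-hand expectation in (5) is zero. Moreover, $\mathrm E[\ell(g)]>0$ because the sample is not contained in a hyperplane. This proves (6), and Steps 1 and 2 apply word for word.

Since $\mathcal S$ is now compact, $K$ is closed, so $\boldsymbol v=\mathrm E[s\boldsymbol x]$ for some $s\in\mathcal S$. At every minimizer, we have $\mathrm E[\ell(g)]=\boldsymbol w^\top\boldsymbol v$, and (5) forces $s_t=\ell'(g_t)$ whenever $g_t\ne0$. The numbers $J_t=\alpha+\alpha(1-\alpha)s_t$ then have all the stated properties, because (9) says that $\mathrm E[s]=0$ and $w_i^*v_i=1$.

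Finally, if $n\alpha$ is not an integer, (9) shows that $0<J_t<1$ for some $t$. For this $t$, every minimizer has $g_t=0$, that is, $c=\boldsymbol w^{*\top}\boldsymbol x_{(t)}$. $\square$
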